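\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\st}[1]{\langle #1\rangle}

\title{The $G/M/s+G$ Call Center Model with IFR Patience Times: Convexity in the Arrival Rate Function and in the Number of Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the first-come first-served queue with $s$ exponential servers, infinite waiting room, and independent, identically distributed patience times. When the patience time has an increasing failure rate (IFR), we prove that the expected number of abandonments under time-varying Poisson arrivals is a convex functional of the entire arrival rate function. The condition is exact: convexity for one value of $s$ and all service rates forces the patience time to be IFR. As a consequence, Ross's conjecture holds for abandonment when patience is IFR. Every stationary doubly stochastic Poisson input, and every periodic Poisson input, then has an abandonment probability at least as large as that of the $M/M/s+G$ queue with the same mean rate. Again for IFR patience, we prove that abandonment is convex in the number of servers for an arbitrary exogenous arrival stream, and hence in the $MAP/M/s+G$ queue. This can fail without the IFR assumption. The Erlang-A, Erlang-B, and deterministic patience models are all covered. The proofs rest on a commutation identity for the virtual waiting time.
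\end{abstract}

\section{Introduction}
\label{sec:intro}
Callers who are kept waiting for longer than their patience time hang up, and the fraction who do so is one of the main quantities by which a call center is staffed. Queueing models of this behavior are surveyed by Gans, Koole, and Mandelbaum \cite{gans}, and their assumptions are compared with data by Brown et al.\ \cite{brown}. The models in common use have Poisson arrivals with a constant rate. For exponential patience this gives the Erlang-A model; see Garnett, Mandelbaum, and Reiman \cite{garnett}. For general patience it gives the $M/M/s+G$ model, which was solved through the virtual waiting time by Baccelli and Hebuterne \cite{baccelli}; see also Zeltyn and Mandelbaum \cite{zeltyn}.

Real arrival rates vary over the day and are also random. The Markovian Arrival Process (MAP), with the Markov-Modulated Poisson Process (MMPP) as a special case, is a standard way to represent such fluctuations. Choi, Kim, and Zhu \cite{choi} analyze the $MAP/M/s+D$ queue. Gursoy, Mehr, and Akar \cite{gursoy}, whose work is our starting point, compute the virtual waiting time distribution of the $MAP/M/s+G$ queue by means of fluid queues, with a view to dimensioning call centers. Such a solver treats one set of parameters at a time, and it leaves two structural questions. Can a fluctuating arrival rate give fewer abandonments than the constant-rate model predicts? And does each additional server save fewer calls than the previous one?

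The first question goes back to Ross \cite{ross}, who conjectured that a fluctuating Poisson rate increases delay and loss. Rolski \cite{rolski} proves this for the mean delay in single-server queues, whereas Heyman \cite{heyman} gives a counterexample to the general statement about loss. For the exponential single-server system without waiting room, positive results are obtained by Fond and Ross \cite{fond} and by Svoronos and Green \cite{svoronos}, the latter proving convexity in the amplitude of a periodic rate. Chang, Chao, and Pinedo \cite{chang} obtain comparisons by directional convexity for special classes of modulating Markov chains. Green, Kolesar, and Svoronos \cite{green} give numerical evidence for multi-server delay systems with sinusoidal rates. A second conjecture of Ross, to which Shmalo \cite{shmalo} recently gave finite-state counterexamples, is not our subject. With several servers and an unrestricted rate process, we know of no earlier proof of the inequality for abandonment, even in the Erlang-A model.

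In this paper, we study the $G/M/s+G$ queue, where the first $G$ stands for any arrival stream independent of the service and patience times. Our first main contribution is Theorem~\ref{thm:rate}: under Poisson arrivals, the expected number of abandonments is convex in the arrival rate function for all service rates if and only if the patience time has an increasing failure rate (IFR). Theorem~\ref{thm:ross} deduces Ross's inequality for IFR patience, any number of servers, and any stationary or periodic rate. No assumption is made on the correlations of the rate. For IFR patience, therefore, the $M/M/s+G$ model never overstates the number of servers needed to meet an abandonment target under such input. Measured patience times need not be IFR \cite{brown}. Convexity then fails for some service rate, but we do not know whether Ross's inequality can fail.

For the second question, convexity of the Erlang-B formula in the number of servers is due to Messerli \cite{messerli}, and Wolff and Wang \cite{wolff} extend it to loss systems with arbitrary arrivals. Armony, Plambeck, and Seshadri \cite{armony} prove convexity in the Erlang-A model when the abandonment rate does not exceed the service rate. As the second main contribution, Theorem~\ref{thm:servers} gives convexity for every IFR patience distribution and every arrival stream, in particular for every MAP.

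Both contributions come from an exact formula for the interaction between two extra customers, which exhibits it as a positive semidefinite kernel when patience is IFR. The step from a semidefinite matrix of second differences to convexity under Poisson sampling was used by Dughmi, Roughgarden, and Yan \cite{dughmi} for matroid rank functions. Our commutation identity is a counterpart, for the virtual waiting time, of the intertwining relations for birth-and-death processes of Chafa\"{\i} and Joulin \cite{chafai} and of their second-order versions by Cloez and Delplancke \cite{cloez}.

Section~\ref{sec:prelim} collects preliminaries on Poisson functionals and IFR distributions. Section~\ref{sec:queue} describes the queue and derives its interaction kernel. The three theorems are proved in Section~\ref{sec:convex} and illustrated in Section~\ref{sec:examples}, and Section~\ref{sec:concl} concludes.

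\section{Poisson Functionals and IFR Distributions}
\label{sec:prelim}
An \emph{arrival pattern} $X$ is a finite multiset of epochs in $[0,\infty)$. Its size is $|X|$, and $X+t$ is the pattern with one more arrival at $t$. For a finite measure $\eta$ on $[0,\infty)$, let $\Pi_\eta$ be the Poisson pattern with mean measure $\eta$. A density of $\eta$ is an arrival rate function, and an atom of $\eta$ is a batch of Poisson size. A pattern that is conditionally Poisson given a random mean measure is called a Cox, or doubly stochastic Poisson, process. The MMPP is an example.

For a measurable function $L$ of patterns with $0\le L(X)\le |X|$, define
\begin{equation}
\cL(\eta)=\E L(\Pi_\eta),\qquad m_X(t)=L(X+t)-L(X),\qquad M_X(t,t')=m_{X+t}(t')-m_X(t').
\label{eq:defs}
\end{equation}
We call the symmetric function $M_X$ the \emph{interaction kernel}. It is \emph{positive semidefinite} if it is bounded and $\iint M_X(t,t')\,\delta(dt)\,\delta(dt')\ge0$ for every finite signed measure $\delta$. The following perturbation formulas are standard; see Last and Penrose \cite{last}.

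\begin{lemma}
\label{lem:poisson}
Let $\eta_0,\eta_1$ be finite measures, $\delta=\eta_1-\eta_0$, and $\eta_a=\eta_0+a\delta$ for $0\le a\le1$. With $X=\Pi_{\eta_a}$,
\[
\frac{d}{da}\cL(\eta_a)=\E\int m_X(t)\,\delta(dt),\qquad
\frac{d^2}{da^2}\cL(\eta_a)=\E\iint M_X(t,t')\,\delta(dt)\,\delta(dt').
\]
\end{lemma}
\begin{proof}
We have
\[
\cL(\eta_a)=e^{-\eta_a[0,\infty)}\sum_{n\ge0}\frac1{n!}\int L(\{t_1,\dots,t_n\})\,\eta_a(dt_1)\cdots\eta_a(dt_n).
\]
The terms of the series are polynomials in $a$, and the series converges uniformly on bounded sets of complex $a$. Termwise differentiation and symmetry give the first formula. The same argument applies to $X\mapsto\int m_X\,d\delta$, which is $O(1+|X|)$, and gives the second.
\end{proof}

The patience time $A$ takes values in $[0,\infty]$ and has survival function $g(x)=\Pr\{A>x\}$, so that $g=1$ on $(-\infty,0)$. Put $\bar x=\sup\{x:g(x)>0\}$. We say that $A$ is \emph{IFR} if $g$ is log-concave on $\mathbb R$. Examples are the exponential, Erlang, uniform, and deterministic distributions, and the Weibull distributions with shape parameter at least one. The case $A=0$, which gives the Erlang-B model, is included.

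We say that $A$ is \emph{regular} if $g(x)=\exp(-\int_0^x\kappa(y)\,dy)$ for $x\ge0$, with a bounded measurable hazard rate $\kappa\ge0$. A regular IFR distribution has a nondecreasing hazard rate. For any IFR distribution, let $\kappa$ be the right derivative of $-\log g$ on $[0,\bar x)$, and let $\kappa=\infty$ on $[\bar x,\infty)$. If $\bar x>0$, then $-\log g$ is convex and finite near $0$, so that $g(0)=1$. Hence, whether or not $\bar x>0$, the functions
\begin{equation}
g_j(x)=\exp\Big(-\int_0^x\min\{\kappa(y),j\}\,dy\Big),\qquad j=1,2,\dots,
\label{eq:approx}
\end{equation}
are regular IFR survival functions that decrease to $g(x)$ at every $x>0$ other than $\bar x$.

\section{The $G/M/s+G$ Queue and Its Interaction Kernel}
\label{sec:queue}
There are $s\ge1$ identical servers, service times are exponential with rate $\mu$, and we put $\nu=s\mu$. The system starts empty, the waiting room is unlimited, and service is First-Come First-Served (FCFS). Service times, patience times, and the arrival stream are mutually independent. A customer who finds an idle server is served. One who would have to wait a time $x>0$ is served if its patience exceeds $x$, and abandons otherwise. From now on, $L(X)$ is the expected number of abandonments when customers arrive according to the fixed pattern $X$. Simultaneous arrivals are taken one after another. By FCFS, the fate of a customer does not depend on later arrivals.

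We use the state description of \cite{baccelli,gursoy}. Let $V(t)$ be the virtual waiting time, that is, the wait of an infinitely patient customer arriving just after $t$. The state is $Y_t=x$ if $V(t)=x>0$. It is $Y_t=\st n$ if $V(t)=0$ and $n\in\{0,\dots,s-1\}$ servers are busy. Between arrivals, a state $x$ decreases at unit speed and turns into $\st{s-1}$ on reaching zero, while $\st n$ jumps to $\st{n-1}$ at rate $n\mu$. A customer who finds the state $y$ is eventually served with probability $g(y)$, where $g(\st n)=1$. Such a customer moves the state to $y^+$, where
\[
\st n^+=\st{n+1}\quad(n\le s-2),\qquad \st{s-1}^+=Z,\qquad x^+=x+Z,
\]
and $Z$ is a fresh exponential variable with rate $\nu$. Indeed, in the last two cases all servers are busy once this customer starts service, and the next vacancy occurs a time $Z$ later. A customer who will abandon leaves the state unchanged. Thus $Y$ is a Markov process. If we define
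\[
Sf(y)=\E f(y^+),\qquad \Delta f=g\,(Sf-f),
\]
then one arrival acts by the transition operator $I+\Delta$.

\begin{lemma}
\label{lem:cont}
$L(X)$ is continuous in the epochs of $X$. If survival functions converge to $g$ almost everywhere on $(0,\infty)$, then the corresponding values of $L(X)$ and $\cL(\eta)$ converge to those for $g$.
\end{lemma}
\begin{proof}
$L(X)$ is the sum, over customers, of the mean of $1-g$ at the state that the customer finds. The law of that state has a density on $(0,\infty)$. Between arrivals such a law moves continuously in total variation, since translation is continuous in $L^1$. Its image under an arrival depends continuously on $g$, by dominated convergence. Transition operators are contractions in total variation, so the statements about $L$ follow by induction over the customers. The statement about $\cL$ follows because $L(X)\le|X|$.
\end{proof}

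For the rest of this section, $A$ is regular and $X$ is fixed. We extend the hazard rate to all states by setting $\kappa(\st n)=\mu$, and define, for $t\le r$,
\[
K_{t,r}=\int_t^r\kappa(Y_u)\,du,\qquad
P^{(k)}_{t,r}f(y)=\E\big[e^{-kK_{t,r}}f(Y_r)\mid Y_t=y\big],\quad k=0,1,2.
\]
These operators include the arrivals of $X$ in $(t,r]$. We write $P_{t,r}$ for $P^{(0)}_{t,r}$.

\begin{lemma}
\label{lem:commute}
For bounded measurable $f$, we have $\Delta P_{t,r}f=P^{(1)}_{t,r}\Delta f$.
\end{lemma}
\begin{proof}
The operator $\Delta$ commutes with $I+\Delta$, so it suffices to consider an interval of length $\tau$ without arrivals. We drop the time indices.

Let $\hat f(j)=f(\st j)$ for $j<s$ and $\hat f(s)=\E f(Z)$. Let $B_n$ be binomial with parameters $n$ and $e^{-\mu\tau}$. The state $\st n^+$ describes $n+1$ busy servers with nobody waiting, also when $n=s-1$. Hence $Pf(\st n)=\E\hat f(B_n)$ and $SPf(\st n)=\E\hat f(B_{n+1})$, and
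\[
\Delta Pf(\st n)=e^{-\mu\tau}\,\E[\hat f(B_n+1)-\hat f(B_n)]=P^{(1)}\Delta f(\st n).
\]
For $x>\tau$, both $x$ and $x+Z$ are simply shifted, so that
\[
\Delta Pf(x)=\frac{g(x)}{g(x-\tau)}\,\Delta f(x-\tau)=P^{(1)}\Delta f(x).
\]
For $x\le\tau$, the states $x$ and $x+Z$ become $\st{s-1}$ and $\st{s-1}^+$ after time $x$. The weight $e^{-K}$ collected from $x$ during that time is $g(x)$, and the first case applies to the remaining time.
\end{proof}

Let $c$ be the service completion rate, $c(\st n)=n\mu$ and $c(x)=\nu$. Let $\beta(\st n)=n$ and $\beta(x)=s-1+\nu x$, and let $\chi$ be the indicator of the states $\st0,\dots,\st{s-1}$. Then $\Delta c=\mu\chi$ and $\Delta\beta=g$. Between arrivals, $\E\beta(Y_r)$ decreases at rate $\E c(Y_r)$. At an arrival it increases by the probability that the customer is served, and it tends to zero as $r\to\infty$. Consequently, if $n_t$ customers arrive after $t$, the expected number of them who abandon, given $Y_t=y$, is
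\begin{equation}
w_t(y)=n_t+\beta(y)-\int_t^\infty P_{t,r}c(y)\,dr.
\label{eq:w}
\end{equation}
One more customer at time $t$ adds $1-g+\Delta w_t$ to the expected number of abandonments. By \eqref{eq:w} and Lemma~\ref{lem:commute},
\begin{equation}
1-g+\Delta w_t=1-p_t,\qquad\text{where}\quad p_t=\mu\int_t^\infty P^{(1)}_{t,r}\chi\,dr.
\label{eq:p}
\end{equation}
Thus $p_t(y)$ is the probability that a clock with hazard rate $\kappa(Y_r)$ first rings while $V(r)=0$. From a state $x$, the process must descend through $(0,x)$ before this can happen. It follows that
\begin{equation}
0\le p_t\le g,\qquad m_X(t)=1-\E p_t(Y_t)\in[0,1].
\label{eq:first}
\end{equation}
Applying $\Delta$ a second time gives the interaction kernel.

\begin{proposition}
\label{prop:kernel}
Let $A$ be regular, and define
\begin{equation}
\sigma_r(y)=
\begin{cases}
0, & y=\st n,\ n\le s-2,\\
\E[\kappa(Z)p_r(Z)]+\mu\,\E[1-p_r(Z)], & y=\st{s-1},\\
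g(x)\,\E\big[(\kappa(x+Z)-\kappa(x))\,p_r(x+Z)\big], & y=x>0.
\end{cases}
\label{eq:sigma}
\end{equation}
Then
\begin{align}
-\Delta p_t&=\int_t^\infty P^{(2)}_{t,r}\sigma_r\,dr,\label{eq:dp}\\
M_X(t,t')&=\E\int_{\max(t,t')}^\infty e^{-K_{t,r}}\,e^{-K_{t',r}}\,\sigma_r(Y_r)\,dr.\label{eq:gram}
\end{align}
\end{proposition}
\begin{proof}
Fix a finite horizon $H$. For bounded measurable $q_r(y)$ and $k=0,1$, the function $f_t=\int_t^HP^{(k+1)}_{t,r}q_r\,dr$ is the only bounded solution of
\begin{equation}
f_t=\int_t^HP^{(k)}_{t,r}(q_r-\kappa f_r)\,dr,\qquad 0\le t\le H.
\label{eq:fk}
\end{equation}
It is a solution by the Markov property and the identity $1-e^{-K_{t,r}}=\int_t^r\kappa(Y_u)e^{-K_{u,r}}\,du$. Uniqueness follows from Gronwall's inequality, since $\kappa$ is bounded.

Define $p^H$ as in \eqref{eq:p} with upper limit $H$, and define $\sigma^H$ by \eqref{eq:sigma} with $p^H$ in place of $p$. By \eqref{eq:fk} with $k=0$,
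\[
p^H_t=\int_t^HP_{t,r}(\mu\chi-\kappa p^H_r)\,dr.
\]
The function $-\Delta\chi$ is the indicator of $\st{s-1}$, and for any bounded $f$,
\[
\Delta(\kappa f)(y)=\kappa(y)\Delta f(y)+g(y)\,\E\big[(\kappa(y^+)-\kappa(y))f(y^+)\big].
\]
With $z_r=-\Delta p^H_r$, these two facts give $-\Delta(\mu\chi-\kappa p^H_r)=\sigma^H_r-\kappa z_r$. Lemma~\ref{lem:commute} therefore yields
\[
z_t=\int_t^HP^{(1)}_{t,r}(\sigma^H_r-\kappa z_r)\,dr,
\]
and \eqref{eq:fk} with $k=1$ shows that $z_t=\int_t^HP^{(2)}_{t,r}\sigma^H_r\,dr$.

As $H\to\infty$, we have $p^H\uparrow p$ and $\sigma^H\to\sigma$ boundedly. Moreover, $\int_t^\infty e^{-K_{t,r}}dr$ is at most $1/\mu$ plus the time after $t$ during which $V>0$, and this time has finite mean by \eqref{eq:w}. Dominated convergence gives \eqref{eq:dp}.

Now let $t\le t'$. An extra arrival at $t$ does not change the function $p_{t'}$, and it inserts the operator $I+\Delta$ at time $t$. By \eqref{eq:first} and Lemma~\ref{lem:commute},
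\[
M_X(t,t')=-\E\big[\Delta P_{t,t'}p_{t'}(Y_t)\big]=\E\big[P^{(1)}_{t,t'}(-\Delta p_{t'})(Y_t)\big].
\]
Substituting \eqref{eq:dp} and using $K_{t,t'}+2K_{t',r}=K_{t,r}+K_{t',r}$ gives \eqref{eq:gram}.
\end{proof}

The integrand in \eqref{eq:gram} factorizes in $t$ and $t'$. Hence, for every finite signed measure $\delta$,
\begin{equation}
\iint M_X(t,t')\,\delta(dt)\,\delta(dt')=\E\int_0^\infty W_r^2\,\sigma_r(Y_r)\,dr,\qquad
W_r=\int_{[0,r]}e^{-K_{t,r}}\,\delta(dt).
\label{eq:square}
\end{equation}
If $A$ is also IFR, then all three cases of \eqref{eq:sigma} are nonnegative. No comparison between the patience hazard rate and $\mu$ is needed for this. We record a consequence for use in Section~\ref{sec:servers}.

\begin{corollary}
\label{cor:marginal}
Let $A$ be regular and IFR. Consider a finite list of customers with epochs in $[t,\infty)$, and let $w(y)$ be the expected number of them who abandon if the state at time $t$, before any of them arrives, is $y$. Then $m=1-g+\Delta w$ satisfies $m\ge0$ and $Sm\ge m$.
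\end{corollary}
\begin{proof}
Since $g>0$, the second claim is equivalent to $\Delta m\ge0$. If all epochs exceed $t$, then $m=1-p_t$, and both claims follow from \eqref{eq:first} and \eqref{eq:dp}. Putting a customer with epoch $t$ at the front of the list replaces $w$ by $w+m$. It therefore replaces $m$ by $(I+\Delta)m$ and $\Delta m$ by $(I+\Delta)\Delta m$. As $I+\Delta$ is a transition operator, both claims are preserved.
\end{proof}

\section{Analysis of Convexity for the $G/M/s+G$ Queue}
\label{sec:convex}
\subsection{Convexity in the Arrival Rate Function}
We now drop the assumption that $A$ is regular.

\begin{theorem}
\label{thm:rate}
Fix $s\ge1$ and a patience distribution on $[0,\infty]$. The following are equivalent.
\begin{enumerate}
\item[(i)] The patience time is IFR.
\item[(ii)] For every $\mu>0$ and every pattern $X$, the kernel $M_X$ is nonnegative and positive semidefinite.
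\item[(iii)] For every $\mu>0$, the functional $\cL$ is convex on the set of finite measures.
\item[(iv)] For every $\mu>0$, the functional $\cL$ is convex on the set of integrable arrival rate functions.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). For the approximations \eqref{eq:approx}, statement (ii) follows from \eqref{eq:gram} and \eqref{eq:square}, and $|M_X|\le1$ by \eqref{eq:first}. By Lemma~\ref{lem:cont} and bounded convergence, (ii) holds for $g$ itself, and so does the bound $0\le m_X\le1$. Lemma~\ref{lem:poisson} shows that (ii) implies (iii), which contains (iv).

To see that (iv) implies (iii), convolve a finite measure with the uniform distribution on $[0,\varepsilon]$. This operation is linear, produces a density, and moves each Poisson point by at most $\varepsilon$. By Lemma~\ref{lem:cont}, the value of $\cL$ converges to its original value as $\varepsilon\to0$.

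It remains to derive (i) from (iii). If $g(0)=0$, then $A=0$ is IFR. So let $g(0)>0$, which implies $\bar x>0$. We write $\mathbf e_t$ for the unit atom at $t$.

\emph{Step 1: $g(0)=1$.} Suppose that $q=g(0)<1$. Measuring time in units of $1/\mu$ gives a system with unit service rate and survival function $g(x/\mu)$, which tends to $q$ on $(0,\infty)$ as $\mu\to\infty$. By Lemma~\ref{lem:cont}, $\cL$ is convex for the system with $\mu=1$ and $g=q$ on $[0,\infty)$.

In that system take $\eta=aT\mathbf e_0+\mathbf e_T$ with $a>0$, and let $T\to\infty$. The first batch loses $(1-q)(aT-s)+o(1)$ customers on average, and $V(0)/T\to qa/s$ in probability. If $qa>s$, the second batch finds all servers busy with probability tending to one, and its mean loss tends to $1-q$. If $qa<s$, it finds the system empty with probability tending to one. Its mean loss then tends to $(1-q)\E(N-s)^+<1-q$, where $N$ is Poisson with mean one. Thus the second difference of $\cL$ over the three values $qa/s=\frac12,\frac32,\frac52$ is negative for large $T$, a contradiction.

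\emph{Step 2: a fluid limit.} Let $\Phi(x)=\int_0^xdy/g(y)$ for $0\le x<\bar x$, and fix $\tau\in(0,\bar x)$. For $\tau<x_1<\bar x$ and $x_1-\tau<x_2<\bar x$, put
\[
b_1=\Phi(x_1),\qquad b_2=\Phi(x_2)-\Phi(x_1-\tau).
\]
These pairs $(b_1,b_2)$ form an open set $O$. Take $\eta=\nu b_1\mathbf e_0+\nu b_2\mathbf e_\tau$ and let $\mu\to\infty$. We claim that the expected number of served customers, divided by $\nu$, tends to $\tau+x_2$.

Feed in a batch of mean size $\nu b$ as a Poisson process of rate $\nu$ on an auxiliary time interval of length $b$. Once all servers are busy, $V$ jumps at rate $\nu g(V)$ in auxiliary time, by exponential amounts with rate $\nu$. Starting from $x$, the auxiliary time needed to exceed a fixed level $x'\in[x,\bar x)$ is a sum of conditionally independent exponential variables with means $1/(\nu g(y))$. Here $y$ runs over $x$ and the points of a Poisson process of rate $\nu$ on $(x,x']$. This sum has mean $\Phi(x')-\Phi(x)+O(1/\nu)$ and variance $O(1/\nu)$, uniformly in $x\le x'$.

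The first $s$ customers use auxiliary time of order $1/\nu$ and leave $V$ of order $1/\nu$. Hence, in probability, $V$ tends to $x_1$ after the first batch, to $x_1-\tau>0$ just before the second, and to $x_2$ after the second. The sum of the jumps of $V$ therefore tends to $\tau+x_2$. With probability tending to one, each served customer after the first $s-1$ contributes one jump, and the jumps are independent exponential variables with rate $\nu$. So the number served, divided by $\nu$, tends to $\tau+x_2$ in probability. It is at most $|\Pi_\eta|/\nu$, which is bounded in mean square, and the claim follows.

\emph{Step 3: log-concavity.} By (iii), the expected number served is concave in $(b_1,b_2)$. By Step~2, the function
\[
x_2=\Phi^{-1}\big(b_2+f(b_1)\big),\qquad\text{where}\quad f(b)=\Phi\big(\Phi^{-1}(b)-\tau\big),
\]
is concave on every disc contained in $O$. Take two nearby points of $O$ with the same value of $b_2+f(b_1)$. Since $\Phi^{-1}$ is strictly increasing, the value of $b_2+f(b_1)$ on the segment between them is at least as large. Thus $f$ is locally concave, and hence concave.

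As $g$ is right-continuous, the right derivative of $f$ at $\Phi(x)$ is $g(x)/g(x-\tau)$. This ratio is therefore nonincreasing on $(\tau,\bar x)$, for every $\tau$. In particular, $g(x)^2\ge g(x-\tau)g(x+\tau)$ whenever $0<x-\tau<x+\tau<\bar x$. A monotone midpoint concave function is concave, so $\log g$ is concave on $(0,\bar x)$. It is nonincreasing, and by Step~1 it tends to zero at $0$. Hence $g$ is log-concave on $\mathbb R$.
\end{proof}

\subsection{Ross's Conjecture for the Abandonment Probability}
Let $A$ be IFR. For a stationary arrival process $X$ with rate $\lambda\in(0,\infty)$, the abandonment probability is the long-run fraction
\begin{equation}
\Pr\{\mathcal A\}=\lim_{T\to\infty}\frac{\E L\big(X\cap[0,T)\big)}{\lambda T}.
\label{eq:pa}
\end{equation}
The limit exists. Indeed, nonnegativity of the kernels implies that $L$ is superadditive under superposition of patterns, so the numerator is nondecreasing and superadditive in $T$.

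A Poisson process with a deterministic, locally integrable, periodic rate becomes stationary after a uniform random shift within one period. Since $0\le m_X\le1$, the shift changes the numerator of \eqref{eq:pa} by a bounded amount. Periodic rates are therefore included in part (b) below.

\begin{theorem}
\label{thm:ross}
Let the patience time be IFR, and let $s$ and $\mu$ be arbitrary.
\begin{enumerate}
\item[(a)] For every random measure $\Lambda$ with finite expected total mass, $\E\cL(\Lambda)\ge\cL(\E\Lambda)$.
\item[(b)] Let $\lambda(t)$, $t\in\mathbb R$, be a measurable, nonnegative, stationary process with mean $\lambda\in(0,\infty)$. Let $\alpha(a)$ be the abandonment probability under Cox arrivals with rate $\lambda_a(t)=\lambda+a(\lambda(t)-\lambda)$. Then $\alpha$ is convex and nondecreasing on $[0,1]$. In particular, $\alpha(1)\ge\alpha(0)$, where $\alpha(0)$ is the abandonment probability of the $M/M/s+G$ queue with rate $\lambda$.
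\item[(c)] In (b), $\alpha(1)>\alpha(0)$ unless $A=\infty$ almost surely or $\lambda(0)=\lambda$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $\eta=\E\Lambda$ and $\bar m(t)=\E m_{\Pi_\eta}(t)\in[0,1]$. By Theorem~\ref{thm:rate} and Lemma~\ref{lem:poisson},
\[
\cL(\Lambda)\ge\cL(\eta)+\int\bar m\,d(\Lambda-\eta),
\]
and the last integral has mean zero.

(b) Let $F_T(a)$ be the expected value of $\cL$ at the restriction of $\lambda_a(\cdot)$ to $[0,T)$. It is convex in $a$ by Theorem~\ref{thm:rate}, and it is smallest at $a=0$ by (a). It is therefore nondecreasing. Divide by $\lambda T$ and let $T\to\infty$.

(c) Exclude the two exceptional cases. We bound $F_T(1)-F_T(0)$ from below for the approximations $g_j$ in \eqref{eq:approx}, uniformly in $j$. Note that $g_j\le g_1$, and that $g_1$ is integrable because $\kappa$ is nondecreasing and not identically zero. Let $T$ be an integer and $\delta(dt)=(\lambda(t)-\lambda)\,dt$ on $[0,T)$. The first-order term in Taylor's formula has mean zero, so Lemma~\ref{lem:poisson} and \eqref{eq:square} give
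\begin{equation}
F_T(1)-F_T(0)=\int_0^1(1-a)\,\E_a\int_0^\infty W_r^2\,\sigma_r(Y_r)\,dr\,da,
\label{eq:excess}
\end{equation}
where $\E_a$ refers to arrivals with rate $\lambda_a(\cdot)$ on $[0,T)$. By \eqref{eq:first} and \eqref{eq:sigma}, we have $\sigma_r(\st{s-1})\ge\sigma_*$, where $\sigma_*=\mu(1-\E g_1(Z))>0$.

Fix an integer $i$ with $1\le i\le T-1$. On the event that $Y_r=\st{s-1}$ throughout $[i,i+1]$,
\[
\int_i^{i+1}W_r^2\,dr\ \ge\ \xi_i:=\min_{b\in\mathbb R}\int_i^{i+1}\Big(be^{-\mu(r-i)}+\int_i^re^{-\mu(r-t)}(\lambda(t)-\lambda)\,dt\Big)^2dr.
\]
Here $\xi_i$ depends only on the rate process, and it vanishes only if $\lambda(t)=\lambda$ almost everywhere on $[i,i+1]$. Hence $\Pr\{\xi_i>0\}>0$.

The event occurs if all of the following hold:
\begin{itemize}
\item no customer who arrived before $i-1$ has patience reaching beyond $i-1$;
\item the services in progress at $i-1$ end by $i-\frac12$;
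\item exactly $s-1$ customers arrive in $[i-1,i+1]$, all in $[i-\frac12,i]$ and all with service times above $\frac32$.
\end{itemize}
Given the rate process, its probability is therefore at least
\[
\theta_i(a)=C\Big(\int_{i-1/2}^i\lambda_a(t)\,dt\Big)^{s-1}
\exp\Big(-\int_{i-1}^{i+1}\lambda_a(t)\,dt-\int_0^\infty\lambda_a(i-1-x)g_1(x)\,dx\Big),
\]
where $C>0$ depends only on $s$ and $\mu$. For $a<1$ this is almost surely positive. By stationarity and \eqref{eq:excess},
\[
F_T(1)-F_T(0)\ge(T-1)\,\sigma_*\int_0^1(1-a)\,\E[\xi_1\theta_1(a)]\,da.
\]
The integral is positive and does not depend on $j$ or $T$. Let $j\to\infty$, using Lemma~\ref{lem:cont}, and then let $T\to\infty$.
\end{proof}

Part (a) needs no stationarity. With IFR patience, evaluating a working day at the mean of an uncertain rate profile never overestimates the expected number of abandonments, however the forecast errors are correlated over the day.

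\subsection{Convexity in the Number of Servers}
\label{sec:servers}
We now fix $\mu$ and write $L_s(X)$ to show the number of servers.

\begin{theorem}
\label{thm:servers}
Let the patience time be IFR. For every $\mu>0$ and every pattern $X$, the sequence $L_s(X)$, $s\ge1$, is nonincreasing and convex. The same holds for the abandonment probability under any stationary arrival process with finite positive rate, in particular in the $MAP/M/s+G$ queue.
\end{theorem}

The jumps of $V$ depend on $s$ in a nonlinear way. We therefore pass to a second description of the queue, in which $s$ enters only through a linear jump rate. Corollary~\ref{cor:marginal} supplies the one inequality that is needed there. The rest is a propagation of inequalities through backward equations, of the kind surveyed by Koole \cite{koole}.

\begin{proof}
By Lemma~\ref{lem:cont} and \eqref{eq:approx}, we may assume that $A$ is regular. After a shift of time, the epochs are $0<t_1\le\dots\le t_n$. Add fictitious customers with $t_j=\infty$ for $j>n$. Let $A_j$ be the patience of customer $j$, and let $N(u)$ be the number of arrivals up to time $u$.

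\emph{Step 1: the index of the last claimed customer.} At time $0$ the servers claim customers $1,\dots,s$. A server that completes a service at time $u$ inspects, in order, the customers after the last one claimed. It skips those with $A_j\le u-t_j$, who have abandoned, and claims the first of the others. If that customer has not yet arrived, the server stays idle until the arrival. This is the FCFS queue.

Let $J(u)$ be the index of the last customer claimed. Then $(J(u)-N(u))^+$ servers are idle, and the patience times of the customers after $J(u)$ have not been inspected. Thus $J$ is a Markov chain with values in $\{0,\dots,N(u)+s\}$. It jumps from $k$ at rate
\[
\rho^s_u(k)=\mu\big(s-(k-N(u))^+\big)
\]
to $k'=\min\{j>k:A_j>u-t_j\}$, and the jump records $k'-k-1$ abandonments. The law of $k'$ does not depend on $s$. Put $Q_uf(k)=\E f(k')-f(k)$.

The chain is stochastically monotone. Consider two copies in states $k_1<k_2$. If $k_2\le N(u)$, their rates are equal, and they stay ordered if they jump together using the same inspection outcomes. If $k_2>N(u)$, a jump of the lower copy ends at or below $\max\{k_1,N(u)\}+1\le k_2$.

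Let $h^s_u(k)$ be the expected number of abandonments recorded after time $u$, starting from $J(u)=k$. Then $L_s(X)=h^s_0(s)$, and $h^s_u(k)=0$ for $k\ge n$. For $k<N(u)+s$, define the saving from an immediate service completion by
\[
\gamma^s_u(k)=h^s_u(k)-\E\big[k'-k-1+h^s_u(k')\big].
\]
The function $h^s_u(k)$ is continuous in $u$. Between epochs it satisfies the backward equation
\begin{equation}
\partial_uh^s_u(k)=\rho^s_u(k)\,\gamma^s_u(k).
\label{eq:backward}
\end{equation}
Here and below, a term multiplied by a zero rate is read as zero.

\emph{Step 2: $\gamma^s_u(k)$ is nonnegative and nonincreasing in $k$.} We show this when $u$ is not an epoch. First let $k<N(u)$, and put $t=t_{k+1}$ and $x=u-t>0$. Let $w$ and $m$ be as in Corollary~\ref{cor:marginal}, at time $t$, for the list $k+2,\dots,n$. The function corresponding to $w$ for the list $k+1,\dots,n$ is $w+m$.

In both states $k$ and $k+1$, no server is available to the uninspected customers before $u$, and all servers are busy at $u$. The first vacancy is at $u+Z$. These customers therefore fare exactly as if $Y$ were started at time $t$ in the state $x^+$. With an immediate completion, the first vacancy is at $u$, which corresponds to the state $x$. Hence
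\[
\gamma^s_u(k+1)=(S-I)w(x),\qquad \gamma^s_u(k)=(S-I)(w+m)(x),
\]
and $\gamma^s_u(k)\ge\gamma^s_u(k+1)$ by Corollary~\ref{cor:marginal}.

Next let $k=N(u)+i$ with $0\le i\le s-1$, and take $w$ and $m$ at time $u$ for the customers who have yet to arrive. Now $s-i$ servers are busy and nobody waits, so
\[
\gamma^s_u(k)=(S-I)w(\st{s-i-1})=m(\st{s-i-1}).
\]
By Corollary~\ref{cor:marginal}, this is nonnegative and nonincreasing in $i$. The two cases together prove the claim.

\emph{Step 3: the first difference in $s$.} Let $d^s_u=h^{s+1}_u-h^s_u$ on $\{0,\dots,N(u)+s\}$. We have $\rho^{s+1}_u=\rho^s_u+\mu$ on this set, and $\gamma^{s+1}_u-\gamma^s_u=-Q_ud^s_u$ for $k<N(u)+s$. So \eqref{eq:backward} gives
\begin{equation}
(\partial_u+\rho^s_uQ_u)\,d^s_u=\mu\gamma^{s+1}_u.
\label{eq:d}
\end{equation}
The chain reaches the set $\{k\ge n\}$ in finite mean time, and all the functions involved are bounded and vanish there. Dynkin's formula for the $s$-server chain yields
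\[
d^s_u(k)=-\mu\int_u^\infty\E\big[\gamma^{s+1}_v(J(v))\mid J(u)=k\big]\,dv.
\]
By Step~2 and stochastic monotonicity, $d^s_u(k)$ is nonpositive and nondecreasing in $k$. Since $k'>k$, it follows that $Q_ud^s_u\ge0$.

\emph{Step 4: the second difference in $s$.} For $s\ge2$, let $e^s_u=d^s_u-d^{s-1}_u$ on $\{0,\dots,N(u)+s-1\}$. Using \eqref{eq:d} for $s$ and for $s-1$, we obtain
\[
(\partial_u+\rho^{s-1}_uQ_u)\,e^s_u=\mu(\gamma^{s+1}_u-\gamma^s_u)-\mu Q_ud^s_u=-2\mu Q_ud^s_u\le0.
\]
Dynkin's formula for the chain with $s-1$ servers gives $e^s_u\ge0$.

Finally, $N(0)=0$, so $\gamma^{s+1}_0(k)=h^{s+1}_0(k)-h^{s+1}_0(k+1)$. Expanding the definitions, we find
\begin{align*}
L_{s+1}-L_s&=-\gamma^{s+1}_0(s)+d^s_0(s),\\
L_{s+1}-2L_s+L_{s-1}&=\big[\gamma^{s+1}_0(s-1)-\gamma^{s+1}_0(s)\big]+2\big[d^s_0(s)-d^s_0(s-1)\big]+e^s_0(s-1).
\end{align*}
By Steps 2--4, the first expression is nonpositive and the second is nonnegative. Both inequalities survive averaging over $X$ and the limit in \eqref{eq:pa}.
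\end{proof}

With IFR patience and linear costs for servers and for lost calls, a staffing level that is no worse than its two neighbors is therefore globally optimal. It can be located by bisection with a solver such as that of \cite{gursoy}.

\section{Numerical Examples}
\label{sec:examples}
\subsection{The Kernel for Two Customers}
Let $s=1$, let $X$ be empty, and let patience be exponential with rate $\theta$. Then $Y_r=\st0$, $K_{t,r}=\mu(r-t)$, and $p_r(x)=e^{-\theta x}$. Equation \eqref{eq:sigma} gives $\sigma_r(\st0)=2\mu\theta/(\mu+\theta)$, and \eqref{eq:gram} gives
\[
M_X(t,t')=\frac{\theta}{\mu+\theta}\,e^{-\mu|t-t'|}.
\]
As it should be, this is the probability that the later of two customers finds the server busy and abandons.

\subsection{The Lower Bound for MMPP Arrivals}
Gursoy et al.\ \cite{gursoy} compute $\Pr\{\mathcal A\}$ for a superposition of ten two-state MMPPs with $\lambda=10$, $s=10$, and $\mu=1$. Table~\ref{tab:bound} compares two of their values with the bound of Theorem~\ref{thm:ross}. The Poisson value for exponential patience is also taken from \cite{gursoy}. For deterministic patience $0.5$ and $\lambda=s\mu$, the solution in \cite{baccelli} reduces to $1/(B^{-1}+0.5\lambda)$, where $B\approx0.21458$ is the Erlang-B probability. By Theorem~\ref{thm:ross}, no MMPP with mean rate $10$, of any order, gives a value below the Poisson column.

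\begin{table}[ht]
\centering
\caption{Abandonment probabilities for $\lambda=10$, $s=10$, $\mu=1$.}
\label{tab:bound}
\smallskip
\begin{tabular}{lcc}
Patience time & Poisson (lower bound) & MMPP of \cite{gursoy}\\ \hline
Exponential with mean $1$ & 0.12511 & 0.15027\\
Deterministic, equal to $0.5$ & 0.10352 & 0.13367\\ \hline
\end{tabular}
\end{table}

\subsection{Failure of Convexity in the Number of Servers without IFR}
Let $A=\infty$ with probability $q\in(0,1)$ and $A=0$ otherwise. Let three customers arrive at time $0$ and three at time $\tau$. For $s=1,2,3$, let $I_s$ be the number of idle servers just before $\tau$. Exactly $s+I_s$ customers find an idle server, so $L_s=(1-q)(6-s-\E I_s)$. As $\tau\to0$, we have $\E I_s=(1-q)^{3-s}s\mu\tau+O(\tau^2)$. Therefore
\[
L_1-2L_2+L_3=-q(1-q)(2+q)\,\mu\tau+O(\tau^2),
\]
which is negative for small $\tau$. By Lemma~\ref{lem:cont}, convexity also fails for two-phase hyper-exponential patience with weights $q$ and $1-q$, when the first rate is small enough and the second large enough.

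\section{Conclusions}
\label{sec:concl}
In the FCFS queue with exponential servers and impatient customers, the interaction between two extra arrivals has an exact representation in terms of the virtual waiting time. It shows that, under IFR patience, abandonment is convex in the Poisson arrival rate function, and no other patience distribution has this property for all service rates. For IFR patience, the $M/M/s+G$ model is consequently a lower bound for every stationary Cox input and every periodic Poisson input with the same mean rate. Under the same assumption, additional servers have diminishing returns for every exogenous arrival stream. The main question left open is whether the long-run inequality $\alpha(1)\ge\alpha(0)$ of Theorem~\ref{thm:ross} holds for all patience distributions. By Theorem~\ref{thm:rate}, a proof in that generality cannot rest on convexity in the rate function.

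\end{document}
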